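# A self-adaptive single-projection method can converge sublinearly on Nash–Cournot markets with an inactive firm

Claude

*Autonomous unpublished manuscript*

**Abstract** Thong, Vuong, Anh and Muu proved linear convergence of a self-adaptive inertial projection and contraction method for strongly pseudo-monotone Lipschitz variational inequalities, and tested it on a Nash–Cournot model. If a firm with cost parameter $\beta>1$ is inactive at equilibrium, the operator of this model is only Hölder continuous there. We show that linear convergence can then fail, and we find the exact rate. Assume strict complementarity, that this firm has strictly the largest parameter among the inactive firms, and that the step-size increments are $o(1/n)$. For every inertial factor in $[0,1/3)$ and all sufficiently small step-size parameters, an open set of starting points gives step-sizes of order $1/n$ and errors of exact order $n^{-1/(\beta-1)}$. Under a further decay condition on the increments, this is, up to a logarithm, the worst rate of the best iterate over all convergent runs on strongly pseudo-monotone $1/\beta$-Hölder problems. On the same markets, every convergent run of a two-projection variant with the same step-size rule converges linearly.

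**Keywords** Variational inequality · projection and contraction method · Nash–Cournot equilibrium · Hölder continuity · lower bound

**Mathematics Subject Classification** 65K15 · 47J25 · 90C33

## 1 Introduction

Projection-type methods are standard tools for variational inequalities (VIs), see [6]. The projection and contraction method [8,13] and Tseng's method [15] replace the second projection of the extragradient method by an explicit correction. For Lipschitz continuous operators, this saving does not affect the order of the usual convergence estimates.

Thong, Vuong, Anh and Muu [14] combined the projection and contraction method with inertia and with the step-size rule of Liu and Yang [9]. In their analysis, Lipschitz continuity on bounded sets keeps the step-sizes away from zero, and strong pseudo-monotonicity then yields linear convergence [14, Lemma 7 and Theorem 3]. Their first test problem is the Nash–Cournot model of [7,11], with random data as in [10]. The marginal cost of firm $i$ contains the power $q_i^{1/\beta_i}$ of its output, and $\beta_i$ is drawn from $(0.5,2)$. Hence the operator is not Lipschitz continuous near the equilibrium if a firm with $\beta_i>1$ produces nothing.

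This singularity looks harmless. The operator is strongly monotone near the equilibrium, it is smooth on the optimal face, and the projection sets the offending coordinate to zero. This suggests the following question: *does the linear convergence theorem of [14] extend to the Nash–Cournot model on which the method was tested?*

In this paper we show that it does not. The explicit correction moves the inactive firm off the optimal face, to an output of order $\nu_n^{\beta/(\beta-1)}$, where $\nu_n$ is the step-size and $\beta$ is the firm's parameter. The step-size rule therefore keeps detecting the singularity. We assume strict complementarity and that $\beta>1$ is strictly the largest parameter of an inactive firm. Our results are as follows.

- For small step-size parameters with increments $o(1/n)$, an open set of starting points gives $\nu_n\asymp1/n$ and an error $\asymp n^{-1/(\beta-1)}$ (Theorem 1). Smallness can be traded for a rescaling of the market.
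- In a duopoly with $\beta<2$, the same happens for small step-size parameters whenever the method starts at rest with the inactive firm at zero and the active firm above its equilibrium output. We find the leading constant (Theorem 2).
- The exponent $1/(\beta-1)$ is the worst possible for the best iterate of a convergent run on a strongly pseudo-monotone VI with Hölder exponent $1/\beta$, provided the increments are $O(n^{-\max\{1,2/\beta\}})$ (Theorem 3).
- If the correction is replaced by a second projection, every run that converges to the equilibrium does so linearly (Theorem 4).

Hölder continuous VIs have been treated by other algorithms in [4,5,16], and adaptive methods for locally Lipschitz operators are studied in [10,12]. We are not aware of an earlier lower bound for the rule of [9] on this model, or of an earlier separation between one and two projections on it. We use the energy of Alvarez and Attouch [1], as does [14]. Theorem 4 rests on the classical idea of identifying active constraints [2].

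Section 2 recalls the algorithm and gives two auxiliary lemmas. The lower bounds are proved in Section 3 and the upper bound in Section 4. Section 5 treats the second projection, and Section 6 concludes.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The problem $VI(F,C)$ asks for $\varphi^*\in C$ with $\langle F\varphi^*,x-\varphi^*\rangle\ge0$ for all $x\in C$. The letters $c$ and $K$ denote positive constants that may change from line to line. We write $x_n\asymp y_n$ if $cy_n\le x_n\le Ky_n$ for large $n$.

**Algorithm 1** ([14]) Choose $\nu_1>0$, $\mu\in(0,1)$, $\theta\in[0,1/3)$, a summable sequence $\alpha_n\ge0$, and $\varphi_0,\varphi_1\in H$. For $n\ge1$ compute
$$t_n=\varphi_n+\theta(\varphi_n-\varphi_{n-1}),\qquad s_n=P_C(t_n-\nu_nFt_n),\qquad r_n=t_n-s_n.$$
Stop if $r_n=0$. Otherwise set
$$\Omega_n=r_n-\nu_n(Ft_n-Fs_n),\qquad \eta_n=\frac{\langle r_n,\Omega_n\rangle}{\|\Omega_n\|^2},\qquad \varphi_{n+1}=t_n-\eta_n\Omega_n,$$
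$$\nu_{n+1}=\min\left\{\frac{\mu\|r_n\|}{\|Ft_n-Fs_n\|},\ \nu_n+\alpha_n\right\}.\tag{1}$$
Here $\eta_n=0$ if $\Omega_n=0$, and the quotient in (1) is $+\infty$ if $Ft_n=Fs_n$.

We call step $n$ a *cut* if $\nu_{n+1}<\nu_n$. The total decrease of $\{\nu_n\}$ is at most $\nu_1+\sum\alpha_n$, so this sequence converges. Put $u_n=\varphi_n-\varphi_{n-1}$ and $d_n=t_n-\varphi_{n+1}=\theta u_n-u_{n+1}$.

The first lemma is a variant of [14, Lemma 6]. It holds for an arbitrary sequence $\{\varphi_n\}$.

**Lemma 1** *For $z\in H$ let*
$$X_n(z)^2=2\|\varphi_n-z\|^2+\frac{4\theta}{1-\theta}\langle\varphi_n-z,u_n\rangle+\|u_n\|^2.$$
*Then $X_n(z)$ is an equivalent norm of the pair $(\varphi_n-z,u_n)$, we have $\|t_n-z\|\le X_n(z)$, and*
$$X_{n+1}(z)^2\le X_n(z)^2-\frac{1-3\theta}{1-\theta}\left(\|u_n\|^2+\|u_{n+1}\|^2\right)-\frac4{1-\theta}\langle d_n,\varphi_{n+1}-z\rangle.\tag{2}$$

*Proof* With $x=\varphi_n-z$,
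$$X_n(z)^2-\|t_n-z\|^2=\|x\|^2+\frac{2\theta(1+\theta)}{1-\theta}\langle x,u_n\rangle+(1-\theta^2)\|u_n\|^2,$$
which is positive definite for $\theta<1/3$. Inequality (2) follows by combining
$$\begin{aligned}
\tfrac{1-\theta}2X_n(z)^2&=\|\varphi_n-z\|^2-\theta\|\varphi_{n-1}-z\|^2+\tfrac{1+\theta}2\|u_n\|^2,\\
\|t_n-z\|^2&=(1+\theta)\|\varphi_n-z\|^2-\theta\|\varphi_{n-1}-z\|^2+\theta(1+\theta)\|u_n\|^2,\\
\|t_n-z\|^2&=\|\varphi_{n+1}-z\|^2+\|d_n\|^2+2\langle d_n,\varphi_{n+1}-z\rangle,\\
\|d_n\|^2&\ge(1-\theta)\|u_{n+1}\|^2-\theta(1-\theta)\|u_n\|^2.\qquad\square
\end{aligned}$$

The next lemma bounds the overshoot caused by inertia. It will prevent one cut from triggering a growing cascade of cuts.

**Lemma 2** *Let $a\in(0,1)$ and $\chi_{-1}=\chi_0=1$. For $j\ge0$ define $E_j=(1+\theta)\chi_j-\theta\chi_{j-1}$ and $\chi_{j+1}=aE_j$. Then $E_j\le1$ for all $j$, and $\sum_{j\ge0}[-E_j]_+\le1$.*

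*Proof* Both sequences satisfy the linear recursion with characteristic polynomial
$$\zeta^2-a(1+\theta)\zeta+a\theta,\tag{3}$$
whose roots lie in the open unit disc. By induction, $\chi_j$ is nonincreasing and $E_j\le\chi_j\le1$ up to the first negative $E_j$.

If the roots $\rho_1\ge\rho_2\ge0$ are real, then $\chi_{j+1}-\rho_2\chi_j=\rho_1^{j+1}(1-\rho_2)>0$. Hence all $E_j$ are positive and we are done.

Otherwise $a<4\theta/(1+\theta)^2<3/4$, and the roots have modulus $\rho=\sqrt{a\theta}<1/2$. The solution of the recursion with $U_{-1}=0$, $U_0=1$ satisfies $|U_m|\le(m+1)\rho^m$. Let $j$ be the first index with $E_j<0$. Since $E_{j+m}=E_jU_m-a\theta E_{j-1}U_{m-1}$,
$$\sum_{i\ge j}|E_i|\le\frac{|E_j|+a\theta E_{j-1}}{(1-\rho)^2}=\frac{\theta\chi_{j-1}-\chi_j}{(1-\rho)^2}\le\frac{\theta\chi_{j-1}}{(1-\rho)^2}.$$
If $j\ge2$, then $\chi_{j-1}\le a$ and the right side is at most $4a\theta<1$. If $j=1$, then $a<1/4$ and $\rho<0.3$, and it is again less than $1$. $\square$

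## 3 The Market Model and Lower Bounds

Let $C=\mathbb R^N_+$, $Q=\sum_iq_i$, and $p(Q)=(5000/Q)^\omega$ with $\omega=1/1.1$. The operator of [14, Section 5.1] is
$$F_i(q)=c_i+g_i(q_i)-p(Q)-q_ip'(Q),\qquad g_i(x)=(L_ix)^{1/\beta_i}\quad(x\ge0),\tag{4}$$
where $c_i,L_i,\beta_i>0$. Algorithm 1 may evaluate $F$ outside $C$. For $x<0$ we allow any definition with $|g_i(x)|\le K|x|^{1/\beta_i}$, such as the zero, odd or even extension.

**Assumption A** The point $q^*\ne0$ solves $VI(F,C)$. With $P=\{i:q_i^*>0\}$ and $I=\{i:q^*_i=0\}$, we have $F_i(q^*)>0$ for all $i\in I$. Moreover $1\in I$, $\beta:=\beta_1>1$, and $\beta>\beta_i$ for all other $i\in I$.

For instance, add to a monopoly a firm with $\beta_1>1$ whose $c_1$ exceeds the monopoly price. Assumption A is in force throughout this section. We put
$$a=1/\beta,\qquad \gamma=\frac1{1-a}=\frac\beta{\beta-1},\qquad L=L_1.$$

At $q\in C\setminus\{0\}$, the Jacobian of the last two terms of (4) has the quadratic form
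$$|p'(Q)|\Big(\|x\|^2+\big(\textstyle\sum_ix_i\big)^2-(1+\omega)\langle q/Q,x\rangle\sum_ix_i\Big)\ge|p'(Q)|\Big(1-\tfrac{(1+\omega)^2}4\Big)\|x\|^2.$$
Thus $F$ is strongly monotone on $C$ near $q^*$. The block $F_P$ is smooth near $q^*$, and the symmetric part of $J=(\partial_jF_i(q^*))_{i,j\in P}$ has its spectrum in an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.

**Definition 1** A run of Algorithm 1 is *slow* if it does not stop and
$$\nu_n\asymp\frac1n,\qquad\|\varphi_n-q^*\|\asymp\|t_n-q^*\|\asymp\|s_n-q^*\|\asymp n^{-\frac1{\beta-1}},\qquad\|r_n\|\asymp n^{-\frac\beta{\beta-1}}.$$

We study the iteration in rescaled variables. Superscripts $P$ and $I$ denote blocks of coordinates, and $(w,0)$ is the point with $P$-block $w$ and $I$-block $0$. Define
$$w_n=\varphi_n^P+\frac\theta{1-\theta}u_n^P,\qquad e_n=\|F_P(w_n,0)\|,\qquad\delta_n=\frac{e_n^\beta}L,\qquad V_n=\frac{\nu_ne_n}{\delta_n}=\frac{L\nu_n}{e_n^{\beta-1}}.$$
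Near $q^*_P$, the quantity $e_n$ is comparable to $\|w_n-q_P^*\|$. We call $n$ *regular* if $e_n>0$ and $\|u_n^P\|\le3\nu_ne_n$. The *state* at time $n$ is
$$S_n=(\varphi_n^I/\delta_n,\ \varphi_{n-1}^I/\delta_n,\ V_n).$$

Let $\mathbf v\in\mathbb R^I$ be the unit vector of firm 1. For a state $S=(Y,Y^-,V)$ put $T=(1+\theta)Y-\theta Y^-$ and $\tau=\langle T,\mathbf v\rangle$. If $V>0$ and $\tau>0$, let
$$W=T-V\tau^a\mathbf v,\qquad\eta(S)=\frac{V^2+\langle T,W\rangle}{V^2+\|W\|^2},\qquad R(S)=\frac{\mu\sqrt{V^2+\|T\|^2}}{\tau^a},$$
and for $\xi\ge0$ define the *reduced map*
$$\Psi_\xi(S)=\big(T-\eta(S)W,\ Y,\ \min\{(1+\xi)V,R(S)\}\big).$$
At $Z(V):=(V^\gamma\mathbf v,V^\gamma\mathbf v,V)$ we have $W=0$ and $\eta=1$. Moreover, $R(Z(V))-V$ has the sign of $V^*-V$, where
$$V^*=\big(\mu/\sqrt{1-\mu^2}\big)^{\beta-1}.$$
So $Z(V)$ is a fixed point of $\Psi_0$ exactly when $V\le V^*$.

**Lemma 3** *Let $n$ be regular, and let $S_n$ lie in a fixed compact set on which $V>0$ and $\tau>0$. Then, uniformly as $w_n\to q_P^*$,*
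$$S_{n+1}=\Psi_{\alpha_n/\nu_n}(S_n)+o(1),\qquad\eta_n=\eta(S_n)+o(1),$$
*the quotient in (1) equals $\nu_n(R(S_n)/V_n+o(1))$, and*
$$e_{n+1}=e_n\Big(1-\frac{\nu_n(\eta_n\lambda_n+o(1))}{1-\theta}\Big)\quad\text{for some }\lambda_n\in[\lambda_-,\lambda_+].\tag{5}$$
*The points $\varphi_n,t_n,s_n$ lie within $O(\delta_n)$ of $(w_n,0)$, and $\|r_n\|$ is comparable to $\delta_n$. If also $|\eta(S_n)-1|\le0.1$ and $R(S_n)\ge0.9V_n$, then for $w_n$ close to $q^*_P$ the index $n+1$ is regular and $e_{n+1}<e_n$.*

*Proof* Here $\nu_n\to0$, $\delta_n=o(\nu_n)$ and $\delta_n=o(e_n)$. By regularity, $\varphi_n$ and $t_n$ lie within $O(\delta_n)$ of $(w_n,0)$. Since $F_i(t_n)\ge c$ for $i\in I$, we obtain
$$s_n^I=0,\qquad r_n^I=\delta_nT,\qquad r_n^P=\nu_nF_P(t_n),\qquad\|r_n^P\|=\delta_n(V_n+o(1)).$$
The smooth terms of $F$ contribute $O(\delta_n)=o(e_n)$ to $Ft_n-Fs_n$. Each $g_i$ with $i\in I\setminus\{1\}$ contributes $O(\delta_n^{1/\beta_i})=o(e_n)$, while $g_1(\delta_n\tau)=e_n\tau^a$. Therefore
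$$\nu_n(Ft_n-Fs_n)=\delta_n\big(V_n\tau^a\mathbf v+o(1)\big).$$
This gives the formulas for $\eta_n$ and for the quotient, as well as $\varphi_{n+1}^I/\delta_n=T-\eta(S_n)W+o(1)$.

Next, $\Omega_n^P=\nu_nF_P(s_n)$, so
$$w_{n+1}=w_n-\frac{\eta_n\nu_n}{1-\theta}F_P(s_n),\qquad F_P(s_n)=F_P(w_n,0)+o(e_n).\tag{6}$$
Taylor's formula yields (5), where $\lambda_n$ is the Rayleigh quotient of $J$ at $F_P(w_n,0)$. In particular $\delta_{n+1}/\delta_n\to1$, which completes the formula for $S_{n+1}$. Under the last two hypotheses,
$$\|u_{n+1}^P\|\le(3\theta+1.1+o(1))\nu_ne_n\le3\nu_{n+1}e_{n+1},$$
and (5) gives $e_{n+1}<e_n$. $\square$

Fix $V^\circ\in(0,V^*)$ and consider the tube
$$\mathcal T=\{(Y,Y^-,V):\ V^\circ/2\le V\le V^*+\rho,\ \ \|Y-V^\gamma\mathbf v\|\le\rho,\ \ \|Y^--V^\gamma\mathbf v\|\le\rho\}.$$
We take $\rho>0$ so small that $\tau>0$, $|\eta-1|\le0.1$ and $R\ge0.9V$ on $\mathcal T$, and that the following lemma holds.

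**Lemma 4** *For small $\rho$, every orbit of $\Psi_0$ that is indexed by all $n\le0$ and lies in $\mathcal T$ is constant, and equals $Z(V)$ for some $V\le V^*$.*

*Proof* Write the orbit as $(Y_n,Y_{n-1},V_n)$. The sequence $V_n$ is nonincreasing, so it has a limit $\bar V$ as $n\to-\infty$. Put
$$M_n=1-V_n/\bar V,\qquad z_n=M_{n+1}-M_n\ge0,\qquad D_n=Y_n/\bar V^\gamma-\mathbf v.$$
Then $M_n=\sum_{k<n}z_k$. All estimates below are for sufficiently negative $n$, where $\|D_n\|\le K\rho$ with $K$ independent of $\rho$.

Since $1-\eta=O(\|W\|)$, we have $T-\eta W=V\tau^a\mathbf v+O(\|W\|^2)$. Hence
$$D_{n+1}=\big(a\langle(1+\theta)D_n-\theta D_{n-1},\mathbf v\rangle-M_n\big)\mathbf v+O(\|D_n\|^2+\|D_{n-1}\|^2+M_n^2).\tag{7}$$
The roots of (3) lie in the open unit disc. So a bounded solution of (7) is the convolution of a summable kernel with the forcing, which consists of $-M_n\mathbf v$ and the remainder. It follows that $\bar D_n=\sup_{k\le n}\|D_k\|$ satisfies $\bar D_n\le K(M_n+\rho\bar D_n)$. For small $\rho$ we get
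$$\bar D_n\le KM_n.\tag{8}$$
Thus the orbit tends to $Z(\bar V)$ as $n\to-\infty$, and $V_{n+1}\le R$ gives $\bar V\le V^*$. By (8), it suffices to show that $z_n=0$ for all sufficiently negative $n$. This is clear if $\bar V<V^*$.

Let $\bar V=V^*$, and put $x_n=(1-a)(\tau_n/\bar V^\gamma-1)$. Superposing the responses of (7) to the increments $z_k$, we find
$$x_n=-M_n+\sum_{k<n}z_kE_{n-1-k}+O(M_n^2),\tag{9}$$
with $E_j$ as in Lemma 2. At $Z(V^*)$ we have $\tau^2/(V^2+\tau^2)=\mu^2$. Expanding $R$ there gives
$$R/V^*=1-(1-\mu^2)M_n+\sigma x_n+O(M_n^2),\qquad\sigma=\frac{\mu^2-a}{1-a}<\mu^2.$$
Consequently
$$z_n=\big[-\mu^2M_n-\sigma x_n+O(M_n^2)\big]_+.$$
If $\sigma\le0$, then (9) and $E_j\le1$ give $x_n\le O(M_n^2)$, so $z_n=0$. If $\sigma>0$, we insert (9). The term $-(\mu^2-\sigma)M_n$ absorbs the remainder, and
$$z_n\le\sigma\sum_{k<n}z_k[-E_{n-1-k}]_+.$$
Summing over the indices up to $n$ and using Lemma 2, we obtain $M_{n+1}\le\sigma M_n\le\sigma M_{n+1}$. Since $\sigma<1$, this forces $M_{n+1}=0$. $\square$

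We now show that a run which comes close to $Z(V^\circ)$ is trapped.

**Lemma 5** *For each $V^\circ\in(0,V^*)$ there is $\varepsilon>0$ with the following property. Suppose that $n\alpha_n\to0$ and that some regular index $j$ satisfies*
$$\|w_j-q_P^*\|\le\varepsilon,\qquad\|S_j-Z(V^\circ)\|\le\varepsilon,\qquad\alpha_n\le\varepsilon\min\{\nu_j,1/n\}\quad\forall n\ge j.$$
*Then $S_n\in\mathcal T$ for all $n\ge j$, $S_n\to Z(V^*)$, and the run is slow. More precisely,*
$$\frac1{\nu_n}\sim\frac{\beta-1}{1-\theta}\sum_{k=j}^n\lambda_k.\tag{10}$$

*Proof* As long as the states from time $j$ on remain in $\mathcal T$, Lemma 3 shows that the indices are regular and $e_n$ decreases. Hence $\|w_n-q_P^*\|\le K\varepsilon$. By (5), $e_n^{1-\beta}$ grows by at most a constant per step, so
$$\frac1{\nu_n}\le K\Big(\frac1{\nu_j}+n\Big),\qquad\frac{\alpha_n}{\nu_n}\le K\Big(\frac{\alpha_n}{\nu_j}+n\alpha_n\Big)\le K\varepsilon.\tag{11}$$

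Suppose that there are runs, with $\varepsilon\to0$, that leave $\mathcal T$. In each of them let $m+1>j$ be the first exit time. Since $Z(V^\circ)$ is a fixed point in the interior of $\mathcal T$, Lemma 3 and (11) give $m-j\to\infty$. Along a subsequence, the shifted states $(S_{m+n})_{n\le0}$ converge termwise to an orbit of $\Psi_0$ in $\mathcal T$. By Lemma 4, both $S_m$ and $S_{m+1}$ tend to $Z(V)$ for some $V\in[V^\circ/2,V^*]$.

An exit is therefore possible only if $V=V^\circ/2$ and $V_{m+1}<V^\circ/2$. But $R(Z(V))>V$ in that case, so step $m$ is not a cut. As $e_{m+1}<e_m$, we get $V_{m+1}>V_m\ge V^\circ/2$, a contradiction. Thus the run stays in $\mathcal T$ when $\varepsilon$ is small.

Fix such a run. From (5) and $\nu_n\ge ce_n^{\beta-1}$ we get $e_n\to0$, and (11) gives $\alpha_n/\nu_n\to0$. The same compactness argument shows that every cluster point of $\{S_n\}$ is some $Z(V)$ with $V\le V^*$. In particular $\eta_n\to1$ and $V_{n+1}-V_n\to0$.

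Let $V'<V^*$. For large $n$, a step with $V_n\le V'$ is not a cut, and so
$$V_{n+1}\ge V_n(e_n/e_{n+1})^{\beta-1}>V_n.$$
Since $e_n\to0$, the sequence $V_n$ cannot stay below $V'$. Since its increments tend to zero, $\liminf V_n\ge V'$. Hence $V_n\to V^*$.

Finally, (5) yields
$$e_{n+1}^{1-\beta}-e_n^{1-\beta}=\frac{(\beta-1)V^*}{(1-\theta)L}(\lambda_n+o(1)).$$
Summing and using $\nu_n\sim V^*e_n^{\beta-1}/L$ proves (10). The remaining estimates of Definition 1 follow from Lemma 3. $\square$

It remains to reach the trap. Fix $\hat\nu_1>0$ and a summable sequence $\hat\alpha_n\ge0$ with $n\hat\alpha_n\to0$. The last condition holds for every nonincreasing summable sequence. We run Algorithm 1 with
$$\nu_1=h\hat\nu_1,\qquad\alpha_n=h\hat\alpha_n,\tag{12}$$
where $h>0$ is small. Put $\hat\nu_n=\hat\nu_1+\sum_{k<n}\hat\alpha_k$ and $\hat\nu=\lim\hat\nu_n$.

**Lemma 6** *Let $V^\circ$ be small and $V_n=V^\circ\hat\nu_n/\hat\nu$. There is $y>0$ such that the orbit of $(y\mathbf v,y\mathbf v,V_1)$ under the successive maps $\Psi_{\hat\alpha_n/\hat\nu_n}$ converges to $Z(V^\circ)$. Along this orbit, $\tau>0$, $|\eta-1|<0.1$ and $R>V^\circ$.*

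*Proof* The vectors stay on the line spanned by $\mathbf v$. Write them as $y_n\mathbf v$, with $y_0=y_1=y$. Let $m_n=V_n^\gamma$, which increases to $m=(V^\circ)^\gamma$. If $\tau_n=m_nx$ with $0<x\le2$, then with $G=V_n^{\gamma-1}$,
$$\frac{y_{n+1}}{m_n}=\frac{x^a}{1+G^2(x-x^a)^2},\qquad\eta=1+O(G^2),\qquad R\ge\frac{\mu V_1}{(2m)^a}.\tag{13}$$
For small $V^\circ$ this gives the bounds on $\eta$ and $R$, so the third coordinate of the orbit is indeed $V_n$. If $G^2<a/2$, then (13) also shows that $y_{n+1}$ lies strictly between $\tau_n$ and $m_n$, unless all three are equal.

Put $b=(3/4)^{1+\beta}$, and choose $n_1$ with $2(m-m_{n_1})\le bm_{n_1}/2$. As long as $\tau_n<m_n$, the sequence $y_n$ increases and $\tau_n\ge y_n>0$. By (13), we can choose $y$ so small that this phase lasts beyond $n_1$. If it lasts forever, then $y_n\to m$ and we are done.

Otherwise let $j>n_1$ be the first index with $\tau_j\ge m_j$. Then
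$$\tfrac34m_j\le y_j<m_j,\qquad y_j\le m_j^{1-a}\big(\tfrac43y_{j-1}\big)^a,$$
so $y_{j-1}\ge bm_j$. We apply Lemma 1 to the scalar sequence $\{y_n\}$. Since $-\theta(y_j-y_{j-1})\le y_j-m_j\le0$,
$$X_j(m_j)\le y_j-y_{j-1}\le(1-b)m_j.$$
While $0<\tau_n\le2m_n$, the inner product in (2) is nonnegative for $z=m_n$. Hence $X_{n+1}(m_{n+1})\le X_n(m_n)+2(m_{n+1}-m_n)$. By induction,
$$|\tau_n-m_n|\le X_n(m_n)\le(1-b/2)m_j\qquad\forall n\ge j.$$
So $\tau_n$ stays in $[bm_j/2,\,2m_n]$. Summing (2), we get $y_n-y_{n-1}\to0$, and thus $y_{n+1}-\tau_n\to0$. By (13), the only possible cluster point of $\{\tau_n\}$ is $m$. $\square$

We can now prove the main result.

**Theorem 1** *Let Assumption A hold, let $\mu\in(0,1)$ and $\theta\in[0,1/3)$, and choose the step-size parameters by (12), where $n\hat\alpha_n\to0$. For every sufficiently small $h$, there is a nonempty open set of pairs $(\varphi_0,\varphi_1)$ from which Algorithm 1 is slow. This set contains pairs with $\varphi_0=\varphi_1\in\operatorname{int}C$. If $I=\{1\}$, all points $\varphi_n,t_n,s_n$ of these runs belong to $C$.*

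*Proof* Take $V^\circ$ and $y$ from Lemma 6, and $\varepsilon$ from Lemma 5. Fix $j$ so large that the orbit of Lemma 6 is within $\varepsilon/2$ of $Z(V^\circ)$ at time $j$, and that $\hat\alpha_n\le\varepsilon\min\{\hat\nu_1,1/n\}$ for $n\ge j$.

Let $V_1$ be as in Lemma 6. For small $h$, choose $w$ near $q^*_P$ with
$$\|F_P(w,0)\|=(Lh\hat\nu_1/V_1)^{1/(\beta-1)}.$$
Then $w\to q_P^*$ as $h\to0$. Let $\varphi_0=\varphi_1$ have $P$-block $w$ and $I$-block $\delta_1y\mathbf v$. For all pairs in a small neighbourhood of this pair, the index $1$ is regular and $S_1$ is as close as we wish to $(y\mathbf v,y\mathbf v,V_1)$.

Now apply Lemma 3 to the first $j-1$ steps. If $h$ and the neighbourhood are small enough, these steps are not cuts, all indices up to $j$ are regular, and the hypotheses of Lemma 5 hold at $j$. Hence the run is slow. Throughout the run, the coordinates of $\varphi_n$ and $t_n$ in $P\cup\{1\}$ are positive, which proves the last assertion. $\square$

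The open set in Theorem 1 shrinks to the equilibrium as $h\to0$. In a duopoly, the slow regime is also reached from distant points, even when the inactive firm starts at its correct output.

**Theorem 2** *In the setting of Theorem 1, let $N=2$ and $1<\beta<2$, and put $\lambda=\partial_2F_2(q^*)$. Let $\varphi_0=\varphi_1=(0,\bar q)$ with any $\bar q>q_2^*$. For all sufficiently small $h$, the run stays in $C$, is slow, and satisfies*
$$\nu_n\sim\frac{1-\theta}{(\beta-1)\lambda n},\qquad\|\varphi_n-q^*\|\sim\frac{\sqrt{1-\mu^2}}{\mu\lambda}\left(\frac{(1-\theta)L}{(\beta-1)\lambda n}\right)^{1/(\beta-1)}.$$

*Proof* On the segment $\{0\}\times[q_2^*,\bar q]$ we have $F_1\ge c$ and $\partial_2F_2\ge c$. Let $y_n$ be the first coordinate of $\varphi_n$. Put $b_n=|p'(w_n)|\nu_ne_n$, and let $m_n$ be the positive root of $m=\nu_n(g_1(m)+b_n)$. Define
$$B_n=\frac{\nu_nb_n}{m_n}\in(0,1),\qquad G_n=\frac{m_n}{\nu_ne_n},\qquad x_n=\frac{t_{n,1}}{m_n},\qquad\Phi_n(x)=(1-B_n)x^a+B_n.$$
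Fix a small $V^\circ$. Call $n$ *admissible* if it is regular and
$$q_2^*<w_n\le\bar q,\qquad\nu_n=h\hat\nu_n,\qquad V_n\le V^\circ,\qquad0\le x_n\le2.$$
The index $1$ is admissible for small $h$. Below, $o(1)$ refers to $h\to0$ and is uniform over admissible $n$.

We have $c\nu_n^\gamma\le m_n\le K(\nu_n^\gamma+\nu_nb_n)$. Hence $m_n=o(\nu_n)$ and $G_n\le K((V^\circ)^{\gamma-1}+h)$, with $K$ independent of $V^\circ$. It follows that $s_{n,1}=0$ and $r_{n,2}=\nu_ne_n(1+O(h))$. From (4),
$$\nu_n(F_1t_n-F_1s_n)=m_n(\Phi_n(x_n)+o(1)),\qquad\nu_n(F_2t_n-F_2s_n)=O(h\nu_ne_n).$$
Therefore $\eta_n=1+O(G_n^2+h)$, the quotient in (1) is at least $c\nu_n/(G_n+h)$, and
$$\frac{y_{n+1}}{m_n}=\frac{\Phi_n(x_n)}{1+G_n^2(x_n-\Phi_n(x_n))^2}+o(1).\tag{14}$$
For small $V^\circ$ and $h$ we conclude, using (6), that $\nu_{n+1}=h\hat\nu_{n+1}$, that $n+1$ is regular, and that
$$q_2^*<w_{n+1}<w_n,\qquad1-Kh\le\frac{e_{n+1}}{e_n}\le1-ch,\qquad\frac{m_{n+1}}{m_n}=1+O(h+\hat\alpha_n).$$
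So admissibility persists until $V_n$ exceeds $V^\circ$, provided $x_n$ stays in $[0,2]$.

First fix $n$ and let $h\to0$. Since $\gamma>2$, we have $B_n\to1$ and $G_n\to0$. By (14), both $y_{n+1}/h^2$ and $m_n/h^2$ tend to $|p'(\bar q)|F_2(0,\bar q)\hat\nu_n^2$. These limits are positive, nondecreasing and convergent in $n$. By induction, any fixed number $n_1$ of initial indices is admissible for small $h$. For large $n_1$, the pair $(y_{n_1},y_{n_1-1})/m_{n_1}$ is then close to $(1,1)$.

Let $X_n$ be the norm from Lemma 1 of the pair $(y_n/m_n-1,\,(y_n-y_{n-1})/m_n)$. The map in (14), without its error term, fixes $x=1$ and has derivative $a(1-B_n)\in[0,a]$ there. For its linearization, the inner product in (2) is nonnegative and $|x_n-1|\le|d_n|/(1-a)$. Thus (2) makes the linearization a contraction in this norm, with a factor $\zeta<1$ independent of $n$ and $h$. Consequently, near $(1,1)$,
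$$X_{n+1}\le\zeta X_n+KX_n^2+K\hat\alpha_n+o(1).$$
For large $n_1$ and small $h$, the quantity $X_n$ therefore stays small. The indices remain admissible until the first $j$ with $V_j>V^\circ$, which exists because $e_n$ decreases geometrically until then.

As $h\to0$ we have $j\to\infty$, $X_j\to0$, $V_j\to V^\circ$ and $e_j\to0$. Also $B_j\le K\nu_j^{2-\gamma}e_j=O(h)$, so
$$m_j/\delta_j=\big(V_j/(1-B_j)\big)^\gamma\to(V^\circ)^\gamma.$$
Thus $S_j\to Z(V^\circ)$, and Lemma 5 applies for small $h$. All points of the run have nonnegative coordinates. The constants follow from (10), $V_n\to V^*$ and $e_n\sim\lambda\|\varphi_n-q^*\|$. $\square$

*Remark 1* Replace $c_i$ by $M^{-\omega}c_i$ and $L_i$ by $M^{-1-\omega\beta_i}L_i$, and scale the extension accordingly. The new market is again of the form (4), and its operator satisfies $F^M(Mq)=M^{-\omega}F(q)$. A run on $F^M$ with parameters $\hat\nu_1,\hat\alpha_n$ is $M$ times a run on $F$ with (12) and $h=M^{-1-\omega}$. So every parameter choice with $\alpha_n=o(1/n)$ has slow runs on some market (4). This includes the choice in [14]: $\mu=0.5$, initial step-size $1$, $\alpha_n=n^{-3/2}$ and $\theta\in\{0.1,0.2\}$.

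*Remark 2* If $I=\{1\}$, the slow runs above never leave $C$. They are therefore unaffected by redefining $F$ outside $C$, or by projecting $t_n$ or $\varphi_{n+1}$ onto $C$. Along any slow run, the stopping quantity $\|t_n-s_n\|$ used in [14] is smaller than the error by a factor of order $n$.

*Remark 3* Theorems 1 and 2 also hold for the inertial Tseng method with rule (1), that is, with $\eta_n$ replaced by $1$. The first component of the reduced map becomes $V\tau^a\mathbf v$, the denominators in the formulas for $y_{n+1}/m_n$ in (13) and (14) become $1$, and the proofs are otherwise unchanged.

## 4 An Upper Bound under Hölder Continuity

We return to a general Hilbert space, keeping the notation $a=1/\beta\in(0,1)$ and $\gamma=1/(1-a)$. Let $\varphi^*$ be a solution. We assume that for all $x\in H$ and $y\in C$ near $\varphi^*$,
$$\|Fx-Fy\|\le K\|x-y\|^a,\qquad\langle Fy,y-\varphi^*\rangle\ge\kappa\|y-\varphi^*\|^2,\tag{15}$$
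where $\kappa>0$. The second inequality holds if $F$ is $\kappa$-strongly pseudo-monotone on $C$. Both hold for the market (4) under Assumption A.

Put $\mu'=(1+\mu)/2$, and call step $n$ *good* if $\nu_n\|Ft_n-Fs_n\|\le\mu'\|r_n\|$. At a good step $\|\Omega_n-r_n\|\le\mu'\|r_n\|$, whence
$$\|\Omega_n\|\ge(1-\mu')\|r_n\|,\qquad\frac12\le\eta_n\le\frac1{1-\mu'}.\tag{16}$$
At the other steps $\eta_n$ may be negative, so they need separate treatment.

**Lemma 7** *Assume (15) and $\varphi_n\to\varphi^*$, and write $X_n=X_n(\varphi^*)$. For all large $n$:*

*(i) if step $n$ is a cut, then $\nu_{n+1}\ge c\|t_n-\varphi^*\|^{\beta-1}$ and $\|r_n\|\le K\nu_{n+1}^\gamma$;*

*(ii) if it is good, then $X_{n+1}\le e^{-c\nu_n}X_n$;*

*(iii) if it is not good, then $\nu_{n+1}\le(\mu/\mu')\nu_n$ and $X_{n+1}\le X_n+K\nu_{n+1}^\gamma$.*

*Proof* Since $\varphi^*=P_C(\varphi^*-\nu_nF\varphi^*)$, both $t_n$ and $s_n$ tend to $\varphi^*$. The projection inequality and (15) give
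$$\langle\Omega_n,s_n-\varphi^*\rangle\ge\nu_n\langle Fs_n,s_n-\varphi^*\rangle\ge\kappa\nu_n\|s_n-\varphi^*\|^2.\tag{17}$$

(i) Let $\Delta=\|Ft_n-Fs_n\|$. At a cut $\|r_n\|\le\nu_n\Delta/\mu$, so $\|\Omega_n\|\le(1+1/\mu)\nu_n\Delta$. By (17), $\|s_n-\varphi^*\|\le K\Delta$, and hence $\|t_n-\varphi^*\|\le K\Delta$. By (15), $\nu_{n+1}=\mu\|r_n\|/\Delta$ is bounded below both by $c\Delta^{\beta-1}$ and by $c\|r_n\|^{1-a}$.

(ii) The vector $\varphi_{n+1}-s_n$ is orthogonal to $\Omega_n$. So (16) and (17) give
$$\langle d_n,\varphi_{n+1}-\varphi^*\rangle\ge\tfrac\kappa2\nu_n\|s_n-\varphi^*\|^2,\qquad\|r_n\|\le K\|d_n\|.\tag{18}$$
The second inequality implies $X_n^2\le K(\|s_n-\varphi^*\|^2+\|u_n\|^2+\|u_{n+1}\|^2)$. Now use (2) and the boundedness of $\{\nu_n\}$.

(iii) The first assertion follows from (1). If $d_n$ were zero, (2) would give $X_{n+1}\le X_n$. Since $X_{n+1}$ is a norm and $\|d_n\|\le\|r_n\|$, we obtain $X_{n+1}\le X_n+K\|r_n\|$. It remains to apply (i). $\square$

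**Theorem 3** *Assume (15) and $\alpha_n=O(n^{-\max\{1,2/\beta\}})$. Every infinite run of Algorithm 1 that converges strongly to $\varphi^*$ satisfies*
$$\min_{k\le n}\|t_k-\varphi^*\|=O\Big(\Big(\frac{\log n}n\Big)^{1/(\beta-1)}\Big),$$
*with a constant depending on the run.*

*Proof* Let $n$ be large and denote the minimum by $\varepsilon$. We may assume that $\varepsilon^{\beta-1}\ge(\log n)/n$. By Lemma 7(i),
$$\nu_k\ge c\varepsilon^{\beta-1}\qquad\forall k\le n.\tag{19}$$
In particular, $\alpha_k\le\nu_k$ for $n/2\le k\le n$. With $K$ from Lemma 7(iii), define
$$\ell(s)=\log(1+Ks^\gamma/\varepsilon),\qquad\psi(\nu)=\frac1{\log(\mu'/\mu)}\int_0^\nu\frac{\ell(s)}s\,ds,\qquad\Lambda_k=\log X_k+\psi(\nu_k).$$
Note that $X_k\ge\varepsilon$ for $k\le n$. Let $n/2\le k<n$.

If step $k$ is not good, then $\log X_k$ increases by at most $\ell(\nu_{k+1})$, and $\psi(\nu_k)$ decreases by at least this amount. Thus $\Lambda_{k+1}\le\Lambda_k$.

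If step $k$ is good, then $\psi(\nu_k)$ increases by at most $K\alpha_k\nu_k\sup_{s\ge\nu_k}\ell(s)/s^2$. For $\gamma\ge2$, the bound $\log(1+x)\le Kx^{2/\gamma}$ shows that the supremum is at most
$$K\varepsilon^{-2(1-a)}\le K(n/\log n)^{2a}.$$
For $\gamma<2$, by (19) it is at most
$$K\nu_k^{\gamma-2}/\varepsilon\le K\varepsilon^{1-\beta}\le Kn/\log n.$$
In both cases the increase is $o(\nu_k)$, so $\Lambda_{k+1}\le\Lambda_k-c\nu_k$ by Lemma 7(ii).

The sum of $\nu_k$ over all steps that are not good is finite, because the total decrease of the step-sizes is finite. Since $\{X_k\}$ is bounded and $\log(1/\varepsilon)\le K\log n$, we obtain
$$\sum_{i=k}^{n-1}\nu_i\le K(\log n+\psi(\nu_k)),\qquad n/2\le k<n.\tag{20}$$
Always $\psi(\nu_k)\le K\log^2n$. Hence some $k\in[n/2,3n/4]$ has $\nu_k\le K(\log^2n)/n$. As $\varepsilon\ge n^{1-\gamma}$, this index satisfies $\nu_k^\gamma\le\varepsilon$, and so $\psi(\nu_k)\le K$. For this $k$, (19) and (20) give $n\varepsilon^{\beta-1}\le K\log n$. $\square$

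*Remark 4* Theorems 1 and 3 apply simultaneously when, for example, $\alpha_n=O(n^{-2})$, or when $\alpha_n=O(n^{-3/2})$ and $\beta\ge4/3$. The exponent $1/(\beta-1)$ is then exact for the class (15), and the Nash–Cournot model attains it.

## 5 The Effect of a Second Projection

We keep rule (1), but replace the update of Algorithm 1 by
$$\varphi_{n+1}=P_C\big(t_n-\max\{\eta_n,\tfrac12\}\,\nu_nFs_n\big).\tag{21}$$
This is the two-projection form of the projection and contraction method, see [3], with a safeguard that is inactive at good steps.

**Theorem 4** *Let $F$ be given by (4) and let Assumption A hold. For any parameters allowed in Algorithm 1, every infinite run of (21) that converges to $q^*$ has $\inf\nu_n>0$ and converges R-linearly. With the starting points and parameters of Theorem 2, the run does converge to $q^*$ for small $h$.*

*Proof* For large $n$ and $i\in I$, we have $F_i(t_n)\ge c$ and $F_i(s_n)\ge c$. We first claim that $\|t_n^I\|=o(\nu_n)$ along a subsequence. This is clear if $\lim\nu_n>0$. Otherwise there are infinitely many cuts, and at these (1) and (15) give $\|r_n\|\le K\nu_n^\gamma=o(\nu_n)$. Since $r_{n,i}=\min\{t_{n,i},\nu_nF_i(t_n)\}$, the claim follows.

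At a late index of this subsequence, (21) gives $\varphi_{n+1}^I=0$. Then $t_{n+1}^I=-\theta\varphi_n^I\le0$, so $\varphi_{n+2}^I=0$. By induction, $\varphi_k^I=t_k^I=s_k^I=0$ for all $k\ge n+2$. On this face $F$ is Lipschitz continuous near $q^*$. Hence $\lim\nu_n>0$, and by (1) all late steps are good.

For late steps the projections do not affect the coordinates in $P$. So $\Omega_n^P=\nu_nF_P(s_n)$, $d_n=\eta_n(\Omega_n^P,0)$ and $\|\Omega_n^P\|\ge(1-\mu')\|r_n\|$. Moreover,
$$\langle d_n,\varphi_{n+1}-q^*\rangle=\eta_n^2\big(\|\Omega_n\|^2-\|\Omega_n^P\|^2\big)+\eta_n\nu_n\langle Fs_n,s_n-q^*\rangle\ge\tfrac\kappa2\nu_n\|s_n-q^*\|^2.$$
Thus (18) holds. As in Lemma 7(ii), $X_{n+1}\le e^{-c\nu_n}X_n$, which proves R-linear convergence.

Finally, let the run start as in Theorem 2. By induction, for small $h$ the first coordinates remain zero, the indices are regular, $\eta_n=1+O(h)$, and there are no cuts. Then (6) gives $q_2^*<w_{n+1}<w_n$ and $e_{n+1}\le(1-ch)e_n$. $\square$

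## 6 Conclusions

The Lipschitz assumption in the linear convergence theorem of [14] cannot be weakened to Hölder continuity with any exponent below one, even within the Nash–Cournot family used there for testing. For small step-size parameters with increments $o(1/n)$, a single inactive firm can force step-sizes of order $1/n$ and errors of order $n^{-1/(\beta-1)}$, for every admissible inertial factor. A second projection removes this effect.

Our lower bounds concern the starting points described in Theorems 1 and 2, and we make no claim about the particular runs plotted in [14]. It remains open whether almost every convergent run is slow for the odd extension of the costs, and whether the logarithm in Theorem 3 is necessary.
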